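# Sharp Variance Bounds and Zero-Variance Models for Empirical Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted stochastic control problem can be written as a noise-driven recursion in many equivalent ways. We show that the limiting variance of empirical dynamic programming depends on this choice, and we determine its range for Lipschitz problems with transition densities. If a convex-order inequality holds strictly, some equivalent Lipschitz model has limiting variance exactly zero. This condition is also necessary when the initial state lies in the support of the later states. Under a growth condition, the optimal value computed from $N$ independent scenarios of that model has error $O(N^{-1}\log^2N)$. We also give a reformulation that uses no knowledge of the solution and makes the propagated part of the variance arbitrarily small. Standard inventory and harvesting models turn out to have the largest possible variance.

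**Key words.** empirical dynamic programming; sample average approximation; variance reduction; coupling; convex order; joint mixability

## 1 Introduction

In empirical dynamic programming (DP), one draws $N$ scenarios of the noise that drives a control problem and solves the DP equation for their empirical distribution. Chen, Isik, and Milz [3] proved a functional central limit theorem (CLT) for the resulting sample average approximation (SAA) $\hat V_N$ of the value function $V$. They computed the limiting variance $\sigma_{\mathrm{DP}}^2(x_0)$ at an initial state $x_0$. They also showed that it can be smaller or larger than the variance $\sigma_{\pi^\star}^2(x_0)$ of the total discounted cost, which governs trajectory-based policy optimization.

These two variances differ in kind. The second is determined by the control problem, that is, by the law of the cost and the next state at each state and control. The first also depends on how the noise couples the outcomes at different states. A controller never observes this coupling, because a trajectory occupies one state at a time. Empirical DP is sensitive to it, because each scenario is applied at every state. We ask which values $\sigma_{\mathrm{DP}}^2(x_0)$ can take when the control problem is held fixed, and whether it can vanish.

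Let $g(x,\xi)$ be the realized residual of the DP equation under an optimal policy: the stage cost plus the discounted value of the next state, minus $V(x)$. Let $G$ be the discounted occupation measure of the states visited from time one on. To first order,

$$
\hat V_N(x_0)-V(x_0)\approx\frac1N\sum_{i=1}^N\psi(\xi^{(i)}),\qquad \psi(\xi)=g(x_0,\xi)+\int g(x,\xi)\,G(\mathrm dx).
$$

The control problem fixes the law of each residual but not their dependence. If all residuals move together, they accumulate over the horizon. If the later residuals offset the first one in every scenario, then $\psi=0$. The error of order $N^{-1/2}$ then disappears, although the scenarios remain independent.

The main difficulty is to make this cancellation exact in a model that stays Lipschitz in the state. Assigning independent noise to many small cells makes the integral small but not zero. It also leaves the first residual untouched and makes the model discontinuous. We instead connect the cells by interpolations that preserve the noise law at every state. We then cancel a conditional mean exactly, and couple the cells so that their remaining fluctuations sum to zero.

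### 1.1 Contributions

(i) We give explicit formulas for the infimum and supremum of $\sigma_{\mathrm{DP}}(x_0)$ over all equivalent models, and show that every intermediate value is attained (Theorem 3.1).

(ii) We construct an equivalent Lipschitz model with zero limiting variance under a sharp condition. Under a growth condition, empirical DP for this model converges at rate $N^{-1}$ up to logarithms (Theorem 3.2).

(iii) We show that a random linear shift of the noise brings the limiting variance arbitrarily close to that of a single residual, at all initial states at once (Theorem 3.4).

(iv) We show that both applications in [3] attain the supremum, and that both have zero-variance versions for discount factors near one. For inventory control, this assumes an initial stock no larger than the base-stock level.

### 1.2 Related literature

**Empirical dynamic programming.** The closest work is [3], whose CLT we use. Earlier CLTs cover stationary stochastic programs [16] and finite Markov decision processes [19]. Javeed and Milz [9] study antithetic and recentered sampling in DP, with the same points at all states. These papers keep the dependence across states fixed. To our knowledge, its optimization has not been studied.

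**Variance reduction.** Coupling different simulation runs is classical [4, 6, 12], as are random shifts modulo one [5]. Here the scenarios stay independent and the coupling acts within each scenario. Independent inner samples in nested simulation leave a bias of order $N^{-1}$ [7], and Theorem 3.4 obtains a similar effect in a stationary model. Martingale control variates give zero variance by modifying the costs [8]. Our models preserve the joint law of costs and states under every policy.

**Sums with given marginals.** Laws that can be coupled to have a constant sum are called jointly mixable [18]. The convex order describes the possible limits of averages with a given marginal [14], and the possible sums of three or more standard uniform variables [13]. Our lower endpoint is the Wasserstein distance to a set defined by the convex order, whose one-dimensional formula appears in [1, Theorem 2.5]. Our contribution is to realize these bounds, and exact cancellation, with a continuum of marginals and Lipschitz dependence on the state.

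**Random maps.** The existence of regular random-map representations of a Markov kernel is studied in [10]. Kaya, Ghasemi, and Hashemi [11] observe that a decision process does not determine the coupling across controls, and they evaluate joint return moments for a given coupling.

### 1.3 Outline

Section 2 defines equivalent models and Section 3 states the main results. Sections 4 and 5 treat inventory control and harvesting. The appendices contain the proofs for Sections 2 and 3.

## 2 Equivalent models of a stochastic control problem

### 2.1 Models and DP operators

Fix compact sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$, and a discount factor $\gamma\in(0,1)$. Let $P$ be a law on a compact subset $\Xi$ of a Euclidean space. Let $f:\mathcal X\times\mathcal U\times\Xi\to\mathbb R$ and $F:\mathcal X\times\mathcal U\times\Xi\to\mathcal X$ be continuous. The controller minimizes $\mathbb E\sum_{t\ge0}\gamma^tf(x_t,u_t,\xi_t)$ subject to $x_{t+1}=F(x_t,u_t,\xi_t)$, where the $\xi_t$ are independent with law $P$. For $W\in C(\mathcal X)$, set

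$$
[\mathcal AW](x,u)=\mathbb E\,W(F(x,u,\xi)),\qquad \mathcal Q(W)=\mathbb E f(\cdot,\cdot,\xi)+\gamma\mathcal AW,\qquad \mathcal TW=\min_{u\in\mathcal U}[\mathcal Q(W)](\cdot,u).
$$

Replacing expectations by the average $P_N$ over an independent sample $\xi^{(1)},\dots,\xi^{(N)}$ gives $\hat{\mathcal Q}_N$ and $\hat{\mathcal T}_N$. The fixed points of $\mathcal T$ and $\hat{\mathcal T}_N$ are $V$ and $\hat V_N$.

We call $(f,F,P)$ a *model* if it has two further properties.

- The maps $f$ and $F$ are Lipschitz in $(x,u)$ with a constant $K$ independent of $\xi$. For convenience we take $K\ge8$.
- There are continuous maps $f^\star$ and $F^\star$ such that $(f,F)(x,u,\xi)=(f^\star,F^\star)(x,\xi)$ for all $\xi$ whenever $u$ minimizes $[\mathcal Q(V)](x,\cdot)$.

These are Assumptions 1 and 2 of [3] with a deterministic Lipschitz constant. Let $\pi^\star$ be an optimal policy and let $[\mathcal LW](x)=[\mathcal AW](x,\pi^\star(x))$. We define

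$$
\Phi=f+\gamma V\circ F,\qquad g(x,\xi)=\Phi(x,\pi^\star(x),\xi)-V(x),\qquad \sigma_1^2(x)=\mathbb E\,g(x,\xi)^2 .
$$

The residual $g$ is continuous and $\mathbb E\,g(x,\xi)=0$. Let $\mu_t$ be the law of the state at time $t$ under $\pi^\star$, started from $x_0$. Put

$$
G=\sum_{t\ge1}\gamma^t\mu_t,\qquad \psi(\xi)=g(x_0,\xi)+\int g(x,\xi)\,G(\mathrm dx),\qquad \sigma_{\mathrm{DP}}^2(x_0)=\mathbb E\,\psi(\xi)^2. \tag{1}
$$

This is the variance in [3, Proposition 3.2]. The same proposition gives $\sigma_{\pi^\star}^2(x_0)=\sum_{t\ge0}\gamma^{2t}\int\sigma_1^2\,\mathrm d\mu_t$.

Two models, possibly with different noise spaces, are *equivalent* if $(f,F)(x,u,\xi)$ has the same law in both for every $(x,u)$. Equivalent models share $\mathcal Q$, $V$, $\pi^\star$, $G$, $\sigma_{\pi^\star}$, and the law of each $g(x,\xi)$.

### 2.2 Assumptions and recouplings

We fix a reference model that satisfies the next two assumptions.

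**Assumption 1** (Lipschitz simulator). The noise has the uniform law $\lambda$ on $[0,1]^d$, and $f$ and $F$ are Lipschitz in $(x,u,\xi)$.

**Assumption 2** (Transition densities). The state $F(x,u,\xi)$ has a Lebesgue density $p(\cdot\mid x,u)$. These densities are uniformly bounded, and $(x,u)\mapsto p(\cdot\mid x,u)$ is Lipschitz into $L^1$.

Assumption 2 passes to every equivalent model. It implies that $G$ has a density, that $V$ is Lipschitz, and, by the Arzelà–Ascoli theorem, that $\mathcal A$ is compact. The next assumption is needed only for rates.

**Assumption 3** (Quadratic growth). Let $\Gamma(x,u)=[\mathcal Q(V)](x,u)-V(x)$. There is a constant $C_0$ such that, for all $(x,u)$,

$$
\operatorname{Var}\big(\Phi(x,u,\xi)-\Phi(x,\pi^\star(x),\xi)\big)+\big\|p(\cdot\mid x,u)-p(\cdot\mid x,\pi^\star(x))\big\|_{L^1}^2\le C_0\,\Gamma(x,u).
$$

Replacing each coordinate $\xi_k$ by $2\operatorname{dist}(\xi_k,\mathbb Z)$ preserves $\lambda$. We may therefore assume that the reference model is defined for $\xi\in\mathbb R^d$, Lipschitz, and $\mathbb Z^d$-periodic.

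A *recoupling* consists of a random vector $\omega$ in a compact set $\Omega$ and a continuous map $\tau:\mathcal X\times\Omega\to\mathbb R^d$. We require that $\tau$ be Lipschitz in $x$, uniformly in $\omega$, and that $\tau(x,\omega)$ be uniform modulo one for each $x$. Substituting $\xi=\tau(x,\omega)$ into $f$ and $F$ gives an equivalent model with residual $g(x,\tau(x,\omega))$. This substitution does not increase $\|f\|_\infty$, and it preserves Assumption 3 with the same constant.

### 2.3 Linearization of the SAA value function

The next result shows that (1) is the limiting variance in every equivalent model, and it bounds the remainder. We write $\hat g_N(x)=P_N\,g(x,\cdot)$. The proof is in Appendix A.

**Proposition 2.1.** *Consider a model that satisfies Assumption 2.*

*(i) For every $x_0$, the error $N^{1/2}(\hat V_N(x_0)-V(x_0))$ converges in distribution to $\mathcal N(0,\sigma_{\mathrm{DP}}^2(x_0))$.*

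*(ii) If Assumption 3 also holds, then for $N\ge3$,*

$$
\mathbb E\,\big\|\hat V_N-V-(I-\gamma\mathcal L)^{-1}\hat g_N\big\|_\infty\le C\,\frac{\log K\,\log^2N}{N}, \tag{2}
$$

*where $C$ depends only on $\mathcal X$, $\mathcal U$, $\gamma$, $C_0$, and a bound on $\|f\|_\infty$.*

## 3 The limiting variance over equivalent models

Assumptions 1 and 2 hold throughout this section. The proofs are in Appendix B.

### 3.1 The range of the variance

Let $q_x:(0,1)\to\mathbb R$ be the quantile function of $g(x,\xi)$, and define

$$
\bar q(s)=\int q_x(s)\,G(\mathrm dx),\qquad H(s)=\int_0^s\big(q_{x_0}(t)+\bar q(1-t)\big)\,\mathrm dt .
$$

Let $\underline H$ be the greatest convex minorant of $H$ on $[0,1]$, and let $\rho=\underline H'$. Set

$$
\sigma_-=\|\rho\|_{L^2(0,1)},\qquad \sigma_+=\|q_{x_0}+\bar q\|_{L^2(0,1)}.
$$

Both numbers depend only on the control problem and on $x_0$.

**Theorem 3.1** (Range). *Every model equivalent to the reference model satisfies*

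$$
\sigma_-\le\sigma_{\mathrm{DP}}(x_0)\le\sigma_+ .
$$

*Every number in $(\sigma_-,\sigma_+)$ is the value of $\sigma_{\mathrm{DP}}(x_0)$ for some recoupling.*

The upper bound is attained if the residuals are comonotone on the visited states. This means that $g(x,\xi)=q_x(S)$ there for one uniform variable $S$, so that $\psi=q_{x_0}(S)+\bar q(S)$.

### 3.2 Models with zero variance

The following index compares the lower tail of the first residual with the combined upper tails of the later ones:

$$
\theta^\star=\inf\Big\{\theta\ge0:\ -\int_0^sq_{x_0}\le\theta\int_{1-s}^1\bar q\ \text{ for all }s\in(0,1)\Big\}\in[0,\infty].
$$

Write $X\le_{\mathrm{cx}}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all convex $\varphi$. By the quantile characterization of this order, the displayed inequalities say that $-g(x_0,\xi)\le_{\mathrm{cx}}\theta\,\bar q(S)$ for uniform $S$.

**Theorem 3.2** (Zero variance).

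*(i) We have $\sigma_-=0$ if and only if $\theta^\star\le1$.*

*(ii) If $\theta^\star<1$, some recoupling has $\sigma_{\mathrm{DP}}(x_0)=0$. If Assumption 3 also holds, then in this model, which does not depend on $N$,*

$$
\mathbb E\,|\hat V_N(x_0)-V(x_0)|=O(N^{-1}\log^2N). \tag{3}
$$

*(iii) If $x_0$ lies in the support of $G$ and some equivalent model has $\sigma_{\mathrm{DP}}(x_0)=0$, then $\theta^\star<1$.*

**Remark 3.3** (Verifying the condition). The function $s\mapsto\int_{1-s}^1q_x$ is concave, vanishes at $0$ and $1$, and has maximum $\frac12\mathbb E|g(x,\xi)|$. It is therefore at least $\min\{s,1-s\}$ times this maximum. Also, $-\int_0^sq_{x_0}\le\min\{s,1-s\}\|g(x_0,\cdot)\|_\infty$. Hence

$$
\theta^\star\le\frac{2\,\|g(x_0,\cdot)\|_\infty}{\int\mathbb E|g(x,\xi)|\,G(\mathrm dx)}. \tag{4}
$$

Since $G$ has mass $\gamma/(1-\gamma)$, we get $\theta^\star=O(1-\gamma)$ whenever the residuals stay bounded and their mean absolute values stay away from zero.

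If the initial state is random with a density, the first residual is absorbed into $G=\sum_{t\ge0}\gamma^t\mu_t$. The proof of part (ii) then applies with $g(x_0,\cdot)$ replaced by zero. Thus $\int\hat V_N\,\mathrm d\mu_0$ can be given zero limiting variance for every $\gamma$.

### 3.3 A recoupling that does not use the solution

Like other zero-variance schemes, the model in Theorem 3.2 is built from the solution of the problem. The next one is not. For $\Lambda\ge2$, let

$$
\tau_\Lambda(x,\omega)=a+\Lambda Ax,\qquad \omega=(a,A)\ \text{ uniform on }[0,1]^d\times[0,1]^{d\times n}.
$$

**Theorem 3.4** (Random linear shift).

*(i) There is a constant $C$, independent of $\Lambda$, such that under $\tau_\Lambda$,*

$$
\sup_{x\in\mathcal X}|\sigma_{\mathrm{DP}}(x)-\sigma_1(x)|\le C\,(\Lambda^{-1}\log\Lambda)^{1/2}.
$$

*Every equivalent model satisfies $\sup_x\sigma_{\mathrm{DP}}(x)\ge(1+\gamma)^{-1}\sup_x\sigma_1(x)$.*

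*(ii) Suppose that Assumption 3 holds and take $\Lambda=N$. For every law $\mu$ on $\mathcal X$ with a bounded density,*

$$
\mathbb E\,\|\mathcal T\hat V_N-V\|_\infty+\mathbb E\,\Big|\int(\hat V_N-V)\,\mathrm d\mu\Big|=O(N^{-1}\log^3N).
$$

As $\Lambda\to\infty$, the shift thus minimizes the largest standard deviation over initial states to within a factor $1+\gamma$. Part (i) also gives $\sigma_-\le\sigma_1(x_0)\le\sigma_{\pi^\star}(x_0)$. The last inequality is strict unless all later residuals vanish. Outside that case, empirical DP has a smaller limiting variance than trajectory-based SAA in some equivalent model.

## 4 Application to inventory control

Consider the post-order inventory model of [3, Section 4]. With $y=\max\{x,u\}$ and demand $D\in[0,\overline D]$, it is given by

$$
F=y-D,\qquad f=c(y-x)+b[D-y]_++h[y-D]_+ ,
$$

where $c,h\ge0$, $b>c$, and $c+h>0$. The optimal post-order level is $y^\star=\max\{x,x^\star\}$, where the base-stock level $x^\star$ is the $(b-(1-\gamma)c)/(b+h)$-quantile of $D$. This is a model in our sense by [3, Lemma 4.1].

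We assume that $D$ is a Lipschitz function of a uniform vector. We also assume that its density has bounded variation and is bounded away from zero on compact subsets of $(0,\overline D)$. The scaled $\mathrm{Beta}(2,3)$ demand used in [3] qualifies, since it is a multiple of the second smallest of four uniform variables.

**Proposition 4.1.** *Assumptions 1–3 hold. If $x_0\le x^\star$, the inventory model attains $\sigma_+$, and $\theta^\star=O(1-\gamma)$ as $\gamma\uparrow1$. Hence, for $\gamma$ near one, it has a recoupling that satisfies (3).*

*Proof.* Assumption 1 is immediate. Assumption 2 holds because translation of a density of bounded variation is Lipschitz in $L^1$.

We have $[\mathcal Q(V)](x,u)=-cx+\Upsilon(y)$, where

$$
\Upsilon(y)=cy+\mathbb E\big[b[D-y]_++h[y-D]_+\big]+\gamma\,\mathbb EV(y-D).
$$

The value function of this convex problem is convex. The middle term has second derivative equal to $b+h$ times the demand density. Thus $\Upsilon$ is convex, and strongly convex near its minimizer $x^\star$. On the compact range of $y$, this gives $\Upsilon(y)-\Upsilon(x^\star)\ge c_1(y-x^\star)^2$ for some $c_1>0$. For $y\ge x>x^\star$, convexity gives $\Upsilon(y)-\Upsilon(x)\ge\Upsilon(x^\star+y-x)-\Upsilon(x^\star)$. Hence $\Gamma(x,u)\ge c_1(y-y^\star)^2$ at all states. Both $\Phi$ and $p$ are Lipschitz in $y$, so Assumption 3 follows.

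If $x_0\le x^\star$, the optimal state never exceeds $x^\star$. On this range $V(x)=-cx+\Upsilon(x^\star)$, so the residual is the centered version of

$$
b[D-x^\star]_++h[x^\star-D]_++\gamma cD .
$$

It does not depend on $x$, so the residuals are comonotone and $\sigma_{\mathrm{DP}}(x_0)=\sigma_+=\sigma_1(x_0)/(1-\gamma)$. As $\gamma\uparrow1$, the displayed function of $D$ converges uniformly to a nonconstant one. Now apply (4). ∎

Here $\sigma_{\pi^\star}(x_0)=\sigma_1(x_0)(1-\gamma^2)^{-1/2}$ lies strictly between $\sigma_-$ and $\sigma_+$. The variance ratio studied in [3] can therefore be less than, equal to, or greater than one for the same inventory problem and discount factor.

**Example 4.2** (An explicit zero-variance model). Let $c=0$, $b=h=1$, and $x_0=0$. Let $D=2\operatorname{dist}(\xi,\mathbb Z)$, which is uniform on $[0,1]$. Then $x^\star=\frac12$, and $G$ is $\gamma/(1-\gamma)$ times the uniform law on $[-\frac12,\frac12]$. The residual $g(\xi)=|D-\frac12|-\frac14$ has a symmetric law, so

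$$
\sigma_+^2=\frac1{48(1-\gamma)^2},\qquad \sigma_-=[1-2\gamma]_+\,\sigma_+,\qquad \theta^\star=\frac{1-\gamma}{\gamma}.
$$

By Theorem 3.2, zero variance is attainable exactly when $\gamma>\frac12$. In that case one may take $\omega$ uniform on $[0,1]$ and

$$
\tau(x,\omega)=\omega+\max\Big\{-\frac14,\ \min\Big\{\frac{\gamma x}{4\gamma-2},\ \frac14\Big\}\Big\}.
$$

Indeed, $g(\xi\pm\frac14)=-g(\xi)$, and the states with shift $\pm\frac14$ have $G$-mass one. They cancel the first residual. On the other states the shift is uniform over a period of $g$, so they contribute zero.

## 5 Application to renewable harvesting

Consider the target-escapement model of [3, Section 5], under the standing assumptions made there. The states and controls lie in $[x_\infty,\overline x]$ with $x_\infty>0$, and

$$
F=Y\,\mathsf r(\min\{x,u\}),\qquad f=R(\min\{x,u\})-R(x).
$$

The reward $R$ is strictly increasing. The recruitment function $\mathsf r$ is nonnegative, nondecreasing, and strictly concave on $[0,\infty)$. The shock $Y$ has support $[\underline y,\overline y]\subset(0,\infty)$, and $\overline y\,\mathsf r(\overline x)=\overline x$. This is a model by [3, Lemmas 5.1 and 5.2]. We assume that the density of $Y$ has bounded variation and is bounded away from zero on its support.

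**Proposition 5.1.** *Assumptions 1 and 2 hold. For every $x_0$, the harvesting model attains $\sigma_+$, and $\theta^\star=O(1-\gamma)$ as $\gamma\uparrow1$. Hence it has a zero-variance recoupling for $\gamma$ near one.*

*Proof.* The quantile function of $Y$ is Lipschitz, which gives Assumption 1. Dilation of a density of bounded variation and compact support is locally Lipschitz in $L^1$, which gives Assumption 2.

The function $V+R$ is a minimum over $[x_\infty,x]$ of a fixed function, so it is nonincreasing. Thus $V$ is decreasing, every residual is a decreasing function of $Y$, and the residuals are comonotone.

Moreover, $|V(x)-V(x')|\ge|R(x)-R(x')|$. With an independent copy $Y'$ of $Y$, this gives

$$
2\,\mathbb E|g(x,\xi)|\ge\gamma\min_{x'\in\mathcal X}\mathbb E\big|R(Y\mathsf r(x'))-R(Y'\mathsf r(x'))\big|>0 .
$$

By (4), it remains to bound $\operatorname{osc}V=\max V-\min V$ uniformly in $\gamma$.

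Assumption 2 gives $|V(x)-V(x')|\le C(1+\operatorname{osc}V)|x-x'|$ with $C$ independent of $\gamma$. Fix a small $\delta>0$ with $C\delta\le\frac12$. Let $T$ be the time at which the unharvested stock, started from $x_\infty$, first enters $[\overline x-\delta,\overline x]$. Strict concavity gives $\overline y\,\mathsf r(x)>x$ on $[x_\infty,\overline x)$. A fixed number of consecutive shocks near $\overline y$ therefore reaches this interval from any state, so $\mathbb ET<\infty$. Not harvesting costs nothing, and $(1-\gamma^T)\|V\|_\infty\le T\|f\|_\infty$. Hence

$$
V(x_\infty)\le\mathbb E[\gamma^TV(x_T)]\le V(\overline x)+\tfrac12(1+\operatorname{osc}V)+\|f\|_\infty\mathbb ET .
$$

It follows that $\operatorname{osc}V\le1+2\|f\|_\infty\mathbb ET$. ∎

## 6 Discussion

The limiting variance of empirical DP depends on the formulation of a control problem, and a natural formulation can be the worst one. Recoupling requires the ability to simulate the noise, so our rates do not conflict with statistical lower bounds for unknown noise laws. For observed data, Theorem 3.1 gives the sharpest bounds on the limiting variance that follow from the cost and transition laws alone.

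Our rates count scenarios, and hence successors per state and control. They do not count arithmetic operations. A recoupling can destroy convexity and increase the resolution needed to represent $\hat V_N$. We do not know whether the logarithms in (3) can be removed, or whether another equivalent model can also cancel the term of order $N^{-1}$.

## Appendix A. Proofs for Section 2

We use the following inequality [2, Theorem 4]. Let $h_1,\dots,h_N$ be functions of independent variables $Z_1,\dots,Z_N$. Suppose that $|\mathbb E[h_i\mid Z_i]|\le M'$, that $\mathbb E[h_i\mid Z_j,\,j\ne i]=0$, and that changing one $Z_j$ with $j\ne i$ changes $h_i$ by at most $\beta$. Then, for $r\ge2$,

$$
\Big\|\sum_{i=1}^Nh_i\Big\|_{L^r}\le12\sqrt2\,rN\beta\lceil\log_2N\rceil+4M'\sqrt{rN}. \tag{5}
$$

In this appendix, constants $C$ do not depend on $K$ or $N$. We write $z=(x,u)$, $W_N=\hat V_N-V$, $\ell=\log K\log N\ge2$, and

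$$
R_N(z)=P_N\,W_N(F(z,\cdot))-[\mathcal AW_N](z).
$$

**Lemma A.1.** *In every model, $\mathbb E\|W_N\|_\infty^2\le C\ell/N$ and $\mathbb E\|R_N\|_\infty\le C\ell\log N/N$.*

*Proof.* For any noise law on $\Xi$, the $k$th value iterate started from zero is $2K^k$-Lipschitz and lies within $C\gamma^k$ of the value function. Take $k=\lceil(1-\gamma)^{-1}\log N\rceil$. Let $\mathcal Z_N$ be a net of $\mathcal X\times\mathcal U$ with mesh $K^{-k-1}/N$ and $\log|\mathcal Z_N|\le C\ell$. Moving $z$ to a nearest point of $\mathcal Z_N$ changes $f$, $V\circ F$, and $\hat V_N\circ F$ by at most $C/N$, for all samples and all $\xi$.

By contraction, $\|W_N\|_\infty\le(1-\gamma)^{-1}\|\hat{\mathcal Q}_N(V)-\mathcal Q(V)\|_\infty$. Hoeffding's inequality and a union bound over $\mathcal Z_N$ give the first estimate.

Contraction also shows that replacing one scenario changes $\hat V_N$ by at most $C/N$. Let $W^{(i)}$ be $W_N$ with $\xi^{(i)}$ integrated out. For fixed $z$, put

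$$
h_i=W^{(i)}(F(z,\xi^{(i)}))-[\mathcal AW^{(i)}](z).
$$

Then $|R_N(z)-N^{-1}\sum_ih_i|\le C/N$. The hypotheses of (5) hold with $\beta=C/N$ and $M'=2\|\mathbb EW_N\|_\infty\le C(\ell/N)^{1/2}$. Taking $r=\ell$ gives $\|R_N(z)\|_{L^\ell}\le C\ell\log N/N$. Passing to the maximum over $\mathcal Z_N$ costs the factor $|\mathcal Z_N|^{1/\ell}\le C$. ∎

*Proof of Proposition 2.1.* (i) Theorem 2.1 and Propositions 2.3(ii) and 2.5(i) of [3] give the following statement. If $\mathcal A$ is compact and

$$
N^{1/2}\big\|[\hat{\mathcal Q}_N-\mathcal Q](\hat V_N)-[\hat{\mathcal Q}_N-\mathcal Q](V)\big\|_\infty\to0
$$

in probability, then $N^{1/2}W_N$ converges in distribution in $C(\mathcal X)$ to $(I-\gamma\mathcal L)^{-1}\mathfrak H$. Here $\mathfrak H$ is centered Gaussian with covariance $\mathbb E[g(x,\xi)g(x',\xi)]$. The function inside the norm is $\gamma R_N$, so Lemma A.1 verifies the hypothesis. Since $[(I-\gamma\mathcal L)^{-1}W](x_0)=W(x_0)+\int W\,\mathrm dG$, the limit at $x_0$ has the variance in (1).

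(ii) Put $z^\star=(x,\pi^\star(x))$ and $h_z=\Phi(z,\cdot)-\Phi(z^\star,\cdot)$. This function is bounded, with mean $\Gamma(z)\ge0$ and variance at most $C_0\Gamma(z)$. Bernstein's inequality gives

$$
\operatorname{Prob}\{\Gamma(z)/2-P_Nh_z>t\}\le e^{-Nt/C},\qquad t>0.
$$

The class $\{h_z\}$ contains a $C/N$-net in the sup norm with at most $|\mathcal Z_N|^2$ elements. Therefore $T_N=\sup_z[\Gamma(z)/2-P_Nh_z]_+$ has mean at most $C\ell/N$.

We have $[\hat{\mathcal Q}_N(\hat V_N)](z)=P_N\Phi(z,\cdot)+\gamma[\mathcal AW_N](z)+\gamma R_N(z)$. By Assumption 3,

$$
\begin{aligned}
{}[\hat{\mathcal Q}_N(\hat V_N)](z)-[\hat{\mathcal Q}_N(\hat V_N)](z^\star)&\ge\tfrac12\Gamma(z)-T_N-(C_0\Gamma(z))^{1/2}\|W_N\|_\infty-2\|R_N\|_\infty\\
&\ge-T_N-\tfrac12C_0\|W_N\|_\infty^2-2\|R_N\|_\infty .
\end{aligned}
$$

Minimizing over $u$ bounds the distance between $\hat V_N(x)$ and $[\hat{\mathcal Q}_N(\hat V_N)](z^\star)$. Since $P_N\Phi(z^\star,\cdot)=V(x)+\hat g_N(x)$, we obtain

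$$
\|(I-\gamma\mathcal L)W_N-\hat g_N\|_\infty\le T_N+\tfrac12C_0\|W_N\|_\infty^2+3\|R_N\|_\infty .
$$

Lemma A.1 now gives (2). ∎

## Appendix B. Proofs for Section 3

In the reference model, $g(x,\cdot)$ is Lipschitz uniformly in $x$, because $f$, $F$, and $V$ are Lipschitz. Let $M>0$ bound both $|g|$ and this Lipschitz constant. We write $|G|$ for the mass of $G$. Constants $C$ do not depend on $\varepsilon$, $\Lambda$, or $N$.

### B.1 A family of recouplings

**Lemma B.1** (Cells). *For every small $\varepsilon>0$, there are $m_\varepsilon\in(0,\varepsilon]$, $\delta>0$, and compact sets $B_1,\dots,B_J\subset\mathcal X$ with the following properties.*

*(a) $G(B_j)=m_\varepsilon$ for all $j$, and $Jm_\varepsilon\ge|G|-\varepsilon$.*

*(b) $\|g(x,\cdot)-g(x',\cdot)\|_\infty\le\varepsilon$ for $x,x'\in B_j$.*

*(c) The sets $O_j=\{x\in\mathcal X:\operatorname{dist}(x,B_j)<2\delta\}$ are disjoint, do not contain $x_0$, and satisfy $G(O_j\setminus B_j)\le\varepsilon m_\varepsilon$.*

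*Proof.* By uniform continuity, $\mathcal X\setminus\{x_0\}$ has a finite Borel partition whose members satisfy (b). Since $G$ has no atoms, we can cut each member into pieces of a common mass $m'\le\varepsilon$, discarding total mass at most $\varepsilon/2$. Take $m_\varepsilon<m'$ close to $m'$. By inner regularity, each piece contains a compact set of mass at least $m_\varepsilon$. Since $G$ has a density, intersecting with a closed half-space makes the mass exactly $m_\varepsilon$. These compact sets are disjoint, so (c) holds for small $\delta$. ∎

Pick points $x_j\in B_j$. With $r_j(x)=\operatorname{dist}(x,B_j)/\delta$, set $\alpha_j=\min\{1,[2-r_j]_+\}$ and $\beta_j=[1-r_j]_+$. For $\omega=(a,v_1,w_1,\dots,v_J,w_J)\in[0,1]^{d(2J+1)}$, define

$$
\tau(x,\omega)=a+\sum_{j=1}^J\big(\alpha_j(x)v_j+\beta_j(x)w_j\big). \tag{6}
$$

This map is Lipschitz. It remains to choose the law of $\omega$, which needs no regularity.

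Let $k_j$ be a Markov kernel on $[0,1]^d$ that preserves $\lambda$. Draw $a\sim\lambda$, then $b_j\sim k_j(a,\cdot)$, and then $v_j\sim\lambda$ independently of both. Put $w_j=b_j-a-v_j\bmod1$. Let $\kappa_j(a,\cdot)$ be the conditional law of $(v_j,w_j)$ given $a$.

**Lemma B.2.** *Suppose that $a\sim\lambda$ and that each pair $(v_j,w_j)$ has conditional law $\kappa_j(a,\cdot)$ given $a$. Then (6) is a recoupling, whatever the conditional dependence between the pairs.*

*Proof.* Outside the sets $O_j$, we have $\tau=a$. If $x\in O_j$ and $r_j(x)\ge1$, then $\tau=a+\alpha_j(x)v_j$, where $a$ is uniform and independent of $v_j$. If $r_j(x)<1$, then $\tau=b_j-(1-\beta_j(x))w_j$ modulo one. Here $b_j$ is uniform, and $w_j$ is independent of it because $v_j$ is uniform given $(a,b_j)$. In each case $\tau$ is uniform modulo one. ∎

For these recouplings,

$$
\psi=g(x_0,a)+\int_{\mathcal X\setminus\bigcup_jO_j}g(x,a)\,G(\mathrm dx)+m_\varepsilon\sum_{j=1}^Jy_j(a,v_j,w_j), \tag{7}
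$$

where

$$
y_j(a,v,w)=\frac1{m_\varepsilon}\int_{O_j}g\big(x,a+\alpha_j(x)v+\beta_j(x)w\big)\,G(\mathrm dx).
$$

By Lemma B.1, the middle term of (7) is at most $M\varepsilon$ in absolute value. Moreover, $|y_j|\le2M$, the function $y_j(a,\cdot,\cdot)$ is $4M$-Lipschitz, and

$$
|y_j(a,v,w)-g(x_j,a+v+w)|\le(1+M)\varepsilon. \tag{8}
$$

**Lemma B.3.** *Let $\zeta$ be a Borel function with $\zeta(a)\le_{\mathrm{cx}}\bar q(S)$, where $a\sim\lambda$ and $S$ is uniform. There are kernels $k_j$ that preserve $\lambda$ and satisfy, for almost every $a$,*

$$
\Big|m_\varepsilon\sum_j\int g(x_j,b)\,k_j(a,\mathrm db)-\zeta(a)\Big|\le C\varepsilon .
$$

*Proof.* By Strassen's theorem [17], laws in convex order admit a martingale coupling. We can therefore couple $a$ and $S$ so that $\mathbb E[\bar q(S)\mid a]=\zeta(a)$. Given $(a,S)$, draw $b_j$ from the conditional law of $b\sim\lambda$ given $g(x_j,b)=q_{x_j}(S)$. Then $b_j\sim\lambda$ and $g(x_j,b_j)=q_{x_j}(S)$ almost surely. Let $k_j$ be the conditional law of $b_j$ given $a$.

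Lemma B.1(b) implies $|q_x-q_{x_j}|\le\varepsilon$ for $x\in B_j$. Hence $|m_\varepsilon\sum_jq_{x_j}-\bar q|\le(|G|+M)\varepsilon$. Taking conditional expectations given $a$ completes the proof. ∎

### B.2 Proof of Theorem 3.1

For bounded random variables $X$ and $Y$ with quantile functions $q_X$ and $q_Y$, the Hardy–Littlewood inequalities state that

$$
\int_0^1q_X(1-s)q_Y(s)\,\mathrm ds\le\mathbb E[XY]\le\int_0^1q_X(s)q_Y(s)\,\mathrm ds .
$$

Consider any equivalent model. Apply the upper inequality to $g(x,\xi)$ and $g(x',\xi)$, and integrate both states against $\delta_{x_0}+G$. This gives $\mathbb E\psi^2\le\sigma_+^2$.

The open set $\{\underline H<H\}$ is a union of disjoint intervals. On each of them, $\rho$ is constant and equals the average of $H'$. Elsewhere $\rho=H'$ almost everywhere. Hence $\int H'\rho=\int\rho^2$. On an enlarged probability space, write $g(x_0,\xi)=q_{x_0}(S)$ with $S$ uniform. Since $\rho$ is nondecreasing, the lower inequality gives

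$$
\mathbb E[\psi\,\rho(S)]\ge\int_0^1\big(q_{x_0}(s)+\bar q(1-s)\big)\rho(s)\,\mathrm ds=\sigma_-^2 .
$$

The Cauchy–Schwarz inequality yields $\mathbb E\psi^2\ge\sigma_-^2$.

For attainment, let $z_+=\bar q$ and $z_-=\rho-q_{x_0}$. We claim that $z_-(S)\le_{\mathrm{cx}}\bar q(S)$. On an interval $(s_1,s_2)$ of $\{\underline H<H\}$, both $z_-$ and $\bar q(1-\cdot)$ are nonincreasing, and

$$
\int_{s_1}^s\big(\bar q(1-t)-z_-(t)\big)\,\mathrm dt=H(s)-\underline H(s)\ge0,
$$

with equality at $s=s_2$. The quantile characterization gives the convex order conditionally on $S\in(s_1,s_2)$. Outside these intervals the two functions agree almost everywhere. This proves the claim.

Since $\lambda$ has no atoms, there is a uniformly distributed Borel function $S_0(a)$ with $g(x_0,a)=q_{x_0}(S_0(a))$ almost everywhere [15]. Apply Lemma B.3 with $\zeta=z_\pm\circ S_0$, and make the pairs $(v_j,w_j)$ conditionally independent given $a$. By (7) and (8),

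$$
\big|\mathbb E[\psi\mid a]-(q_{x_0}+z_\pm)(S_0(a))\big|\le C\varepsilon,\qquad \operatorname{Var}(\psi\mid a)\le4M^2Jm_\varepsilon^2\le C\varepsilon .
$$

We obtain two laws of $\omega$ for which $\sigma_{\mathrm{DP}}(x_0)$ is within $C\sqrt\varepsilon$ of $\sigma_-$ and $\sigma_+$, respectively. Every mixture of them makes (6) a recoupling, and $\mathbb E\psi^2$ is affine in the mixing weight. Since $\varepsilon$ is arbitrary, all of $(\sigma_-,\sigma_+)$ is attained. ∎

### B.3 Two lemmas on joint mixability

We say that a law is $(p_0,t_0)$-*flat* if it dominates $p_0$ times the uniform law on $[-t_0,t_0]$.

**Lemma B.4.** *Let $y:[0,1]^k\to\mathbb R$ be $L$-Lipschitz with $\max y-\min y\ge r_0>0$. Let $Z$ take values in $[0,1]^k$, with a law that dominates $c_0>0$ times Lebesgue measure. Then the law of $y(Z)-\mathbb Ey(Z)$ is $(p_0,t_0)$-flat, where $p_0,t_0>0$ depend only on $k$, $L$, $r_0$, and $c_0$.*

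*Proof.* Put $L'=L\sqrt k$. Let $z^-$ and $z^+$ minimize and maximize $y$, with values $y^-$ and $y^+$. For $\eta\in(0,1)$, $t\in[0,1]$, and $u\in[0,1]^k$, set

$$
z(t,u)=(1-\eta)\big((1-t)z^-+tz^+\big)+\eta u .
$$

For each $u$, the map $t\mapsto y(z(t,u))$ is $L'$-Lipschitz and covers $I_\eta=[y^-+\eta L',\,y^+-\eta L']$. The preimage of a Borel set $E\subset I_\eta$ thus has length at least $|E|/L'$. For each $t$, the map $u\mapsto z(t,u)$ scales volume by $\eta^k$. Fubini's theorem gives

$$
\operatorname{Prob}\{y(Z)\in E\}\ge c_0\eta^k|E|/L',\qquad E\subset I_\eta. \tag{9}
$$

Take $\eta=r_0/(4L')$ and $E=[y^+-r_0/2,\,y^+-r_0/4]$. Then $\mathbb Ey(Z)-y^-\ge2t_0$, where $t_0=c_0\eta^kr_0^2/(16L')$. By symmetry, $y^+-\mathbb Ey(Z)\ge2t_0$. Now apply (9) with $\eta=t_0/L'$, for which $I_\eta$ contains the interval of radius $t_0$ around the mean. ∎

**Lemma B.5.** *For $\Delta,p_0,t_0>0$, there is an integer $J_0$ with the following property. Consider finitely many centered laws, each supported in an interval of length $\Delta$. If at least $J_0$ of them are $(p_0,t_0)$-flat, then they have a coupling whose sum is zero almost surely.*

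*Proof.* We first record two facts. The second is a special case of a result in [13], and we include a direct argument.

(a) Centered laws supported in intervals of length $\Delta$ can be coupled so that their sum lies in $[-\Delta,\Delta]$. For two laws with quantile functions $q$ and $q'$, use $q(S)+q'(1-S)$. An increment of this function of $S$ is the difference of two numbers in $[0,\Delta]$. The sum is therefore centered and again lies in an interval of length $\Delta$. Induction gives the claim.

(b) Every centered law on $[-t_0,t_0]$ is the law of a sum of four variables that are uniform on $[-t_0,t_0]$. Such a law is a mixture of centered laws with at most two atoms, and the point mass at zero is trivial. So let the atoms be $-d_1<0<d_2$, and put $l=d_1+d_2$.

Let $I\subset[-t_0,t_0]$ be a union of $\lfloor2t_0/l\rfloor$ disjoint intervals of length $l$, so that $|I|\ge t_0$. Let $\varrho$ rotate each of these intervals by $d_2$. If $U$ is uniform on $I$, then so is $\varrho(U)$, and $\varrho(U)-U$ has the required two-point law. Since $|I|\ge t_0$, the uniform law on $[-t_0,t_0]$ is the equal mixture of the law of $U$ and the law of some variable $U'$. With equal probabilities, choose one of

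$$
(\varrho(U),-U,U',-U')\quad\text{and}\quad(U',-U',\varrho(U),-U).
$$

All four coordinates are uniform, and their sum is $\varrho(U)-U$.

Now take integers $r\ge\max\{2,1/p_0\}$ and $k\ge\Delta/t_0$, and set $J_0=4kr$. Divide $J_0$ of the flat laws into $r$ groups of size $4k$. Write each of them as a mixture of the uniform law, with weight $1/r$, and a remainder. Each remainder is centered and supported in an interval of length $\Delta$.

Select one group uniformly at random. Give the variables in the other groups their remainder laws, and give the ungrouped variables their original laws. By (a), couple all of these so that their sum $\Sigma$ satisfies $|\Sigma|\le\Delta$. By (b), on an enlarged space there are four uniform variables with sum $-\Sigma/k$. Fill the selected group with $k$ copies of each. Every variable then has its prescribed law, and the total is zero. ∎

### B.4 Proof of Theorem 3.2

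(i) Since $H(0)=H(1)=0$, we have $\rho=0$ if and only if $H\ge0$. This is the condition $\theta^\star\le1$.

(ii) Put $\bar\sigma^2=\int\sigma_1^2\,\mathrm dG$. If $\bar\sigma=0$, then $\bar q=0$, and $\theta^\star<\infty$ forces $q_{x_0}=0$. In that case $\psi=0$ already. So let $\bar\sigma>0$ and fix $\theta\in(\theta^\star,1)$. Lemma B.3 applies with $\zeta=-g(x_0,\cdot)/\theta$ and gives kernels $k_j$.

*Step 1: cancelling the conditional mean.* For a Borel function $\phi$ with $\int\phi\,\mathrm d\lambda=0$ and $|\phi|\le1/(2M)$, define

$$
k_j^\phi(a,\mathrm db)=\theta\,k_j(a,\mathrm db)+(1-\theta)\big(1+\phi(a)g(x_j,b)\big)\,\mathrm db .
$$

This is a Markov kernel because $g(x_j,\cdot)$ is centered. It preserves $\lambda$ because $\phi$ is centered. Let $\kappa_j^\phi(a,\cdot)$ be the associated law of $(v_j,w_j)$. Its second component has density $(1-\theta)(1+\phi(a)g(x_j,a+v+w))$. In particular, $\kappa_j^\phi(a,\cdot)$ dominates $(1-\theta)/2$ times Lebesgue measure.

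By (7), for any conditional dependence between the pairs,

$$
\mathbb E[\psi\mid a]=e(a)+\chi\,\phi(a),\qquad \chi=(1-\theta)\,m_\varepsilon\sum_j\iint y_j(a,v,w)\,g(x_j,a+v+w)\,\mathrm dv\,\mathrm dw,
$$

where $e$ is the conditional mean for $\phi=0$. Lemma B.3 and (8) give $|e|\le C\varepsilon$ almost everywhere. Also $\int e\,\mathrm d\lambda=0$, because $\psi$ is centered under every recoupling.

The coefficient $\chi$ does not depend on $a$. To see this, insert the definition of $y_j$. If $r_j(x)\ge1$, the factor $g(x,a+\alpha_j(x)v)$ does not involve $w$, so the integral over $w$ vanishes. If $r_j(x)<1$, the integrand is a periodic function of $a+v$ for each $w$, so the integral over $v$ does not depend on $a$.

Lemma B.1 gives

$$
m_\varepsilon\sum_j\sigma_1^2(x_j)=\bar\sigma^2+O(\varepsilon). \tag{10}
$$

Together with (8), this shows that $\chi=(1-\theta)\bar\sigma^2+O(\varepsilon)$. For small $\varepsilon$, the function $\phi=-e/\chi$ is therefore admissible after a change on a null set. With this choice, $\mathbb E[\psi\mid a]=0$ almost surely.

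*Step 2: cancelling the conditional fluctuation.* Put $r_0^2=\bar\sigma^2/(4|G|)$, and call an index $j$ active if $\sigma_1(x_j)\ge r_0$. The other indices contribute at most $\bar\sigma^2/4$ to the sum in (10). For small $\varepsilon$ that sum is at least $\bar\sigma^2/2$, so at least $\bar\sigma^2/(4M^2\varepsilon)$ indices are active.

If $j$ is active, the range of $g(x_j,\cdot)$ has length at least $2r_0$. By (8), the range of $y_j(a,\cdot,\cdot)$ has length at least $r_0$ for small $\varepsilon$. Lemma B.4 shows that the centered law of $y_j$ under $\kappa_j^\phi(a,\cdot)$ is $(p_0,t_0)$-flat, with constants independent of $a$, $j$, and $\varepsilon$.

Now fix $\varepsilon$ so small that the number of active indices exceeds the integer $J_0$ of Lemma B.5 for $\Delta=4M$. For each $a$, that lemma couples the laws of the $y_j$ so that their sum is constant. Drawing each $(v_j,w_j)$ from its conditional law given $y_j$ lifts this to a coupling $\kappa$ of the laws $\kappa_j^\phi(a,\cdot)$. Under $\kappa$, the function $\psi(a,\cdot)$ is constant. By Step 1, the constant is zero for almost every $a$.

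The set of pairs $(a,\kappa)$ for which $\kappa$ has these marginals and $\int\psi(a,\cdot)^2\,\mathrm d\kappa=0$ is Borel. By the Jankov–von Neumann selection theorem, we can choose $\kappa$ as a Borel function of $a$ outside a null set. This defines a law of $\omega$ under which $\psi=0$ almost surely. By Lemma B.2, it is a recoupling.

Finally, $[(I-\gamma\mathcal L)^{-1}\hat g_N](x_0)=P_N\psi=0$ almost surely, so (3) follows from (2).

(iii) Consider an equivalent model with $\psi=0$ almost surely. If $q_{x_0}=0$, then $\theta^\star=0$. Otherwise, put $s_*=\min\{s,1-s\}$. By concavity, there is $c>0$ such that both $-\int_0^sq_{x_0}$ and $\int_{1-s}^1q_{x_0}$ are at least $2cs_*$ for all $s$.

Choose a neighborhood $B$ of $x_0$ on which $\|g(x,\cdot)-g(x_0,\cdot)\|_\infty\le c$. Then $G(B)>0$. Write $g(x_0,\xi)=q_{x_0}(S)$ and let $E=\{S\le s\}$. Since all residuals are centered, every $x\in B$ satisfies

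$$
\mathbb E[g(x,\xi)\mathbf 1_E]\le0\qquad\text{and}\qquad\int_{1-s}^1q_x\ge cs_* .
$$

For every $x$, we have $\mathbb E[g(x,\xi)\mathbf 1_E]\le\int_{1-s}^1q_x\le Ms_*$. Thus $\mathbb E[\psi\mathbf 1_E]=0$ gives

$$
-\int_0^sq_{x_0}=\int\mathbb E[g(x,\xi)\mathbf 1_E]\,G(\mathrm dx)\le\int_{1-s}^1\bar q-c\,G(B)\,s_*\le\Big(1-\frac{c\,G(B)}{M|G|}\Big)\int_{1-s}^1\bar q .
$$

Hence $\theta^\star<1$. ∎

### B.5 Proof of Theorem 3.4

Modulo one, $\tau_\Lambda(x,\omega)$ is uniform and independent of $A$. Fix $x\ne x'$, put $t=\Lambda\|x-x'\|_\infty$, and choose a coordinate that attains this norm. Given the other columns of $A$, the entries of $\Lambda A(x'-x)$ are independent and uniform on intervals of length $t$. Modulo one, their joint density is within $d/t$ of the constant one in $L^1$. Therefore

$$
\big|\mathbb E[g(x,\tau_\Lambda(x,\omega))\,g(x',\tau_\Lambda(x',\omega))]\big|\le M^2\min\{1,d/t\}.
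$$

Let $\mu$ be a law on $\mathcal X$ with a bounded density. Bounding $\|x-x'\|_\infty$ below by the difference of the first coordinates and integrating gives

$$
\mathbb E\Big(\int g(x,\tau_\Lambda(x,\omega))\,\mu(\mathrm dx)\Big)^2\le C\,\frac{\log\Lambda}{\Lambda}. \tag{11}
$$

The constant depends on $\mu$ only through the bound on its density.

(i) The density of $G/|G|$ is bounded uniformly in the initial state. The first claim follows from (1), (11), and the triangle inequality. For the second, write $\psi_x$ for the function $\psi$ with initial state $x$. In any equivalent model,

$$
g(x,\cdot)=\psi_x-\gamma\int\psi_{x'}\,p(x'\mid x,\pi^\star(x))\,\mathrm dx' .
$$

Minkowski's inequality gives $\sigma_1(x)\le(1+\gamma)\sup_{x'}\sigma_{\mathrm{DP}}(x')$.

(ii) For each $z=(x,u)$, the quantity $[\mathcal A\hat g_N](z)$ is an average of $N$ independent centered variables bounded by $M$. By (11), their variance is at most $C\log N/N$. By Assumption 2, they are Lipschitz in $z$ with a constant independent of $\omega$ and $N$. Bernstein's inequality and a union bound over a $1/N$-net give

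$$
\mathbb E\|\mathcal A\hat g_N\|_\infty\le C\log N/N .
$$

We have $(I-\gamma\mathcal L)^{-1}\hat g_N=\hat g_N+\gamma(I-\gamma\mathcal L)^{-1}\mathcal L\hat g_N$ and $\|\mathcal L\hat g_N\|_\infty\le\|\mathcal A\hat g_N\|_\infty$. Since $K\le CN$, the estimate (2) yields

$$
\mathbb E\|\hat V_N-V-\hat g_N\|_\infty\le C\log^3N/N .
$$

The bound on $\mathcal T\hat V_N-V$ follows from the last two displays and $\|\mathcal T\hat V_N-V\|_\infty\le\gamma\|\mathcal A(\hat V_N-V)\|_\infty$. The bound on the integral follows from the last display and (11), which gives $\mathbb E\big|\int\hat g_N\,\mathrm d\mu\big|\le C\sqrt{\log N}/N$. ∎
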